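\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lh}{\mathcal{L}_h}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title[Nonlinear Exp-ParaDiag with a negative parameter]
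{Nonlinear Exp-ParaDiag with a Negative Parameter: Sharp Contraction for Scalar Reaction--Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how the sign of the free parameter $\alpha$ affects the nonlinear Exp-ParaDiag iteration. We assume a symmetric diffusion matrix with nonnegative off-diagonal entries, a pointwise one-sided Lipschitz reaction, and exact solves in each iteration. Let $\gamma$ be the standard Lipschitz bound of the time-$T$ map and put $\theta=\alpha\gamma$. The known nonlinear estimate gives contraction for $|\theta|<1/2$. For the first-order scheme, we prove that the worst-case factor of one iteration, measured at the final time, is exactly $|\theta|/\min\{1-\theta,2\}$ for $-2\le\theta<1$. A factor below one for the whole class exists if and only if $-2<\theta<1/2$. In particular, if $\gamma\le1$, the choice $\alpha=-1$, whose diagonalization is unitary, has factor at most $1/2$ for every mesh, time window and stiffness. The reason is that the time-$T$ map, divided by $\gamma$, is $2/3$-averaged however many steps it contains. For nonincreasing reactions with Lipschitz constant $\ell$, the same factor holds at second order if $\ell\Delta t\le1/2$ and the number of steps is even. At orders three to six it holds up to $\mathcal{O}(\ell\Delta t)$ if $\ell\Delta t$ is small and the number of steps exceeds a fixed threshold.
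\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Simulations of parabolic partial differential equations (PDEs) over long time windows are limited by the sequential character of time stepping. Parallel-in-time (PinT) methods aim to remove this limit; see the survey \cite{G50}. One family of such methods diagonalizes the temporal part of the space-time system. The idea goes back to \cite{MR}, and block circulant preconditioners were proposed in \cite{MPW}. In the ParaDiag iteration of Gander and Wu \cite{GW}, the initial condition is replaced by the head--tail condition $u^k(0)=u_0+\alpha(u^k(T)-u^{k-1}(T))$, which makes the temporal matrix $\alpha$-circulant. For linear problems, convergence is known for large classes of integrators \cite{GLWYZ,WZ,WZZ}.

Garai and Chamakuri \cite{GC} recently combined this iteration with exponential integrators. Their Exp-ParaDiag method uses integrating factor versions of the backward differentiation formulas (BDF) up to order six for linear problems, and a first-order integrating factor scheme for nonlinear ones. Their optimization of $\alpha$ runs over $(0,1)$, as is customary.

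The nonlinear estimates in \cite{GW,GC} combine a Lipschitz bound $\gamma$ for the time-$T$ map with the triangle inequality. This argument gives the contraction factor
\begin{equation}\label{eq:old}
\frac{|\theta|}{1-|\theta|},\qquad \theta=\alpha\gamma,
\end{equation}
which does not see the sign of $\alpha$ and is below one only for $|\theta|<1/2$. For a linear symmetric problem, an eigenvector expansion gives instead the factor $|\theta|/(1-\theta)$ for all $\theta<1$. The difference matters most at $\alpha=-1$. There the temporal matrix is unitarily diagonalizable, so the transforms do not amplify rounding errors. This value has been used in linear optimal control \cite{BSM}. In that setting Garai \cite{Garai} proves contraction for all negative $\alpha$ in the linear case, while his semilinear theorem again needs $|\alpha|<1/2$. We ask: \emph{does the advantage of a negative $\alpha$ survive a nonlinear reaction of arbitrary stiffness, and what is then the exact contraction factor?} An eigenvector expansion is no longer available, because the linearized steps vary in time and do not commute.

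Our model problem is the scalar equation
\begin{equation}\label{eq:model}
u_t=\mathcal{L}u+\cN(u),\qquad \mathcal{L}=a\Delta-c,\qquad 0<t\le T,\quad a>0.
\end{equation}
We discretize it with $N_x$ spatial nodes and $N_t$ steps of size $\Delta t=T/N_t$, and use only the following two properties.
\begin{itemize}
\item[(H1)] The matrix $\Lh\in\R^{N_x\times N_x}$ is symmetric and its off-diagonal entries are nonnegative. Its largest eigenvalue is denoted by $\lambda_{\max}$.
\item[(H2)] The reaction is pointwise, $\cN(\bu)_i=\nu_i(u_i)$. The functions $\nu_i:\R\to\R$ are continuous and satisfy
\[
(\nu_i(\xi)-\nu_i(\eta))(\xi-\eta)\le -M(\xi-\eta)^2\qquad(\xi,\eta\in\R)
\]
for some $M\in\R$ with $1+\Delta tM>0$. They may depend on the time level.
\end{itemize}
Condition (H1) holds for second-order centered differences in any dimension, with Dirichlet, periodic or cell-centered Neumann boundary conditions. Condition (H2) covers $-u^3$ and $-e^u$ with $M=0$, and the Allen--Cahn term $u-u^3$ with $M=-1$. Throughout, $\alpha\ne0$ is real and
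\begin{equation}\label{eq:rho}
\gamma:=\frac{e^{\lambda_{\max}T}}{(1+\Delta tM)^{N_t}},\qquad
\theta:=\alpha\gamma,\qquad
\rho(\theta):=\frac{|\theta|}{\min\{1-\theta,\,2\}}.
\end{equation}

Under (H1) and (H2), and with the nonlinear system of each iteration solved exactly, we prove that the first-order method has factor $\rho(\theta)$ for $-2\le\theta<1$, and that no smaller factor holds for the whole class. Thus, for $-1\le\theta<1$, no admissible reaction gives a larger factor than the linear reaction $-Mu$. This ceases to be true exactly below $\theta=-1$, but contraction persists for $\theta>-2$. The negative range is therefore four times as long as in \eqref{eq:old}. The upper bound also applies to the backward Euler and time-continuous iterations of \cite{GW}.

The proof uses a property of reaction--diffusion equations that appears to be new. A map is \emph{$\vartheta$-averaged} if it equals $(1-\vartheta)I+\vartheta S$ with $S$ nonexpansive \cite{BC}. If $\lambda_{\max}\le0\le M$, the time-$T$ map is a composition of $2N_t$ maps that are $1/2$-averaged. The general composition rule \cite{CY} then gives $\vartheta=2N_t/(2N_t+1)$, which degenerates as $N_t$ grows. We show that one can take $\vartheta=2/3$, the value that the rule gives for just two factors. The closest work we know is that of Combettes and Pesquet on layered networks. They give sufficient conditions for averagedness in \cite{CP1}, and in \cite{CP2} they use diagonal difference quotients and nonnegative weights to obtain Lipschitz constants. We use the same comparison principle, but apply it separately to the two halves of the time window.

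Section~\ref{sec:form} formulates the iteration and proves the averagedness. Section~\ref{sec:first} treats the first-order scheme. Sections~\ref{sec:second} and \ref{sec:high} treat orders two to six for nonincreasing Lipschitz reactions, under step restrictions that do not involve $\Lh$. Section~\ref{sec:sharp} proves sharpness and illustrates the role of the hypotheses.

\section{Formulation and Averagedness of the Time-$T$ Map}\label{sec:form}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Inequalities between vectors or matrices are meant \emph{entrywise}. Put $A=\exp(\Delta t\Lh)$. The first-order scheme of \cite{GC} is
\begin{equation}\label{eq:scheme}
\bu_n=A\bu_{n-1}+\Delta t\,\cN(\bu_n),\qquad n=1,\dots,N_t,
\end{equation}
and its Exp-ParaDiag iteration is
\begin{equation}\label{eq:iter}
\begin{cases}
\bu_n^k=A\bu_{n-1}^k+\Delta t\,\cN(\bu_n^k),\qquad n=1,\dots,N_t,\\
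\bu_0^k=\bu_0+\alpha(\bu_{N_t}^k-\bu_{N_t}^{k-1}).
\end{cases}
\end{equation}
The initial guess $\bu_{N_t}^0$ is arbitrary, and only the value at the final time is passed from one iteration to the next. The linear part of the all-at-once system is $\mathcal{Q}_\alpha=I-C_\alpha\otimes A$, where $C_\alpha$ has ones on the subdiagonal, $\alpha$ in the upper right corner, and zeros elsewhere. For $\alpha=-1$, the matrix $C_\alpha$ is orthogonal and is diagonalized by a Fourier transform with a unimodular scaling.

\subsection{Auxiliary matrix inequalities}
We first isolate the structure that the error propagators will be shown to have.

\begin{definition}\label{def:adm}
Let $\gamma>0$. A real square matrix $G$ is \emph{$\gamma$-admissible} if $G=G_2G_1$, where
\[
0\le G_1\le P,\qquad 0\le G_2\le P
\]
for one symmetric matrix $P$ with $\|P\|^2\le\gamma$.
\end{definition}

\begin{lemma}\label{lem:key}
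If $G$ is $\gamma$-admissible, then for all real vectors $\bx,\bz$,
\begin{equation}\label{eq:key}
\langle G\bx,\bz\rangle\le\frac{\gamma}{4}\sum_i\max\{x_i^2,\;z_i^2,\;(x_i+z_i)^2\}.
\end{equation}
\end{lemma}
\begin{proof}
Define $\mathbf{m}$ by $m_i=\max\{|x_i|,|z_i|,|x_i+z_i|\}$, and let $\bx^+,\bz^+$ be the positive parts of $\bx,\bz$. The number $x_i^++z_i^+$ is one of $0$, $x_i$, $z_i$, $x_i+z_i$, so $\bx^++\bz^+\le\mathbf{m}$. We have
\[
\langle G\bx,\bz\rangle=\sum_i(G_1\bx)_i\,(G_2^{\top}\bz)_i,\qquad 0\le G_2^\top\le P.
\]
If both factors of the $i$-th term are nonnegative, then
\[
(G_1\bx)_i(G_2^{\top}\bz)_i\le(P\bx^+)_i(P\bz^+)_i
\le\tfrac14\bigl(P(\bx^++\bz^+)\bigr)_i^2\le\tfrac14(P\mathbf{m})_i^2.
\]
If both are nonpositive, the same bound follows on replacing $(\bx,\bz)$ by $(-\bx,-\bz)$, which leaves $\mathbf{m}$ unchanged. Otherwise the term is negative. Summation gives $\langle G\bx,\bz\rangle\le\frac14\|P\mathbf{m}\|^2\le\frac{\gamma}{4}\|\mathbf{m}\|^2$.
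\end{proof}

\begin{lemma}\label{lem:disks}
Let $G$ be $\gamma$-admissible and put $\by=\gamma^{-1}G\bx$. Then
\begin{equation}\label{eq:disks}
2\|\by\|\le\|\bx+\tau\by\|\qquad\text{for all }\tau\in[1,2].
\end{equation}
\end{lemma}
\begin{proof}
Let $1\le\tau<2$. For real $x,z$, the quadratic form $x^2+\tau xz+z^2$ can be written as
\[
\Bigl(z+\frac{\tau x}{2}\Bigr)^2+\frac{4-\tau^2}{4}x^2
\qquad\text{and as}\qquad
\frac{2+\tau}{4}(x+z)^2+\frac{2-\tau}{4}(x-z)^2.
\]
It is symmetric in $x$ and $z$, and $2+\tau\ge4-\tau^2$. Hence it is at least $\frac{4-\tau^2}{4}\max\{x^2,z^2,(x+z)^2\}$. Lemma~\ref{lem:key} now yields
\[
(4-\tau^2)\langle\by,\bz\rangle\le\|\bx\|^2+\tau\langle\bx,\bz\rangle+\|\bz\|^2\qquad\text{for all }\bz.
\]
The choice $\bz=\frac12((4-\tau^2)\by-\tau\bx)$ gives $\|(4-\tau^2)\by-\tau\bx\|^2\le4\|\bx\|^2$. Expanding and dividing by $4-\tau^2$, we obtain
\[
(4-\tau^2)\|\by\|^2\le\|\bx\|^2+2\tau\langle\bx,\by\rangle,
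\]
which is \eqref{eq:disks}. The case $\tau=2$ follows by continuity.
\end{proof}

After squaring, the cases $\tau=1$ and $\tau=2$ of \eqref{eq:disks} are equivalent, respectively, to
\begin{equation}\label{eq:ends}
\bigl\|\by-\tfrac13\bx\bigr\|\le\tfrac23\|\bx\|,\qquad
\langle\by,\bx\rangle\ge-\tfrac14\|\bx\|^2.
\end{equation}
The next lemma puts these facts in the form needed for the iteration.

\begin{lemma}\label{lem:res}
Suppose that \eqref{eq:disks} holds for all $\bx$, with $\by=\gamma^{-1}G\bx$. If $-2\le\theta=\alpha\gamma<1$, then
\begin{align}
\|\alpha G\bx\|&\le\rho(\theta)\,\|\bx-\alpha G\bx\|,\label{eq:res1}\\
\langle\bx-\alpha G\bx,\bx\rangle&\ge\min\{1-\theta,\tfrac12\}\,\|\bx\|^2.\label{eq:res2}
\end{align}
\end{lemma}
\begin{proof}
Note that $\alpha G\bx=\theta\by$. For $-2\le\theta\le-1$, inequality \eqref{eq:res1} is \eqref{eq:disks} with $\tau=-\theta$. For $-1\le\theta<1$, it follows from
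\[
\|\bx-\theta\by\|\ge\|\bx+\by\|-(1+\theta)\|\by\|\ge(1-\theta)\|\by\|.
\]
By \eqref{eq:ends}, we have $-\frac14\|\bx\|^2\le\langle\by,\bx\rangle\le\|\bx\|^2$, and this gives \eqref{eq:res2}.
\end{proof}

\subsection{The time-$T$ map}
Let $\Phi:\bu_0\mapsto\bu_{N_t}$ be the solution map of \eqref{eq:scheme}.

\begin{theorem}\label{thm:avg}
Assume \textup{(H1)} and \textup{(H2)}. Then $\Phi$ is well defined, and for all $\bv,\bw$ there is a $\gamma$-admissible matrix $G$ with $\Phi(\bv)-\Phi(\bw)=G(\bv-\bw)$. In particular, $\gamma^{-1}\Phi$ is $2/3$-averaged:
\[
\Bigl\|\Phi(\bv)-\Phi(\bw)-\frac{\gamma}{3}(\bv-\bw)\Bigr\|\le\frac{2\gamma}{3}\|\bv-\bw\|.
\]
\end{theorem}
\begin{proof}
Put $d=(1+\Delta tM)^{-1}$. The function $\xi\mapsto\xi-\Delta t\,\nu_i(\xi)$ is continuous and its difference quotients are at least $1/d$. It is therefore a bijection of $\R$, and the difference quotients of its inverse lie in $(0,d]$. Thus each step is uniquely solvable. Subtracting two solutions gives $\Phi(\bv)-\Phi(\bw)=G(\bv-\bw)$ with
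\begin{equation}\label{eq:product}
G=d^{N_t}D_{N_t}A\cdots D_2A\,D_1A,
\end{equation}
where the $D_n$ are diagonal with entries in $[0,1]$.

The matrix $B=\exp(\Delta t\Lh/2)$ is symmetric. It is also nonnegative, because $\Lh+\sigma I\ge0$ for large $\sigma$. Replace each $A$ in \eqref{eq:product} by $B\cdot B$, and cut the product so that each part contains $N_t$ factors $B$. Give each part the scalar factor $d^{N_t/2}$. Both parts are nonnegative, and replacing the $D_n$ by $I$ can only increase their entries. Hence both are bounded by $P=d^{N_t/2}B^{N_t}$, and $\|P\|^2=\gamma$. The last assertion is the first inequality in \eqref{eq:ends}.
\end{proof}

\section{Convergence for the $\mathcal{O}(\Delta t)$ Scheme}\label{sec:first}
\subsection{The contraction estimate}
We denote the error of \eqref{eq:iter} by $\be_n^k=\bu_n^k-\bu_n$.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)}, \textup{(H2)} and $-2\le\theta<1$. For every initial guess, the system \eqref{eq:iter} has a unique solution for each $k\ge1$, and
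\begin{equation}\label{eq:main}
\|\be_{N_t}^k\|\le\rho(\theta)\,\|\be_{N_t}^{k-1}\|.
\end{equation}
Moreover,
\[
\max_{0\le n\le N_t}\|\be_n^k\|\le\max\{1,\gamma\}\,|\alpha|\,(1+\rho(\theta))\,\rho(\theta)^{k-1}\|\be_{N_t}^0\|.
\]
Consequently the iteration converges globally for $-2<\theta<1/2$.
\end{theorem}
\begin{proof}
The system \eqref{eq:iter} is equivalent to $(I-\alpha\Phi)(\bu_0^k)=\bu_0-\alpha\bu_{N_t}^{k-1}$. By Theorem~\ref{thm:avg}, Lemma~\ref{lem:disks} and \eqref{eq:res2}, the map $F=I-\alpha\Phi$ is Lipschitz and strongly monotone. Such a map is bijective, since $\bx\mapsto\bx-t(F(\bx)-\mathbf{b})$ is a strict contraction for small $t>0$. This proves existence and uniqueness.

Theorem~\ref{thm:avg} gives a $\gamma$-admissible matrix $G$, depending on $k$, with $\be_{N_t}^k=G\be_0^k$. The head--tail condition becomes
\[
\be_0^k-\alpha G\be_0^k=-\alpha\be_{N_t}^{k-1}.
\]
Applying \eqref{eq:res1} to $\bx=\be_0^k$ and dividing by $|\alpha|$ proves \eqref{eq:main}. Each step of \eqref{eq:scheme} has Lipschitz constant at most $\gamma^{1/N_t}$, so $\|\be_n^k\|\le\max\{1,\gamma\}\|\be_0^k\|$. Finally,
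\[
\|\be_0^k\|=|\alpha|\,\|\be_{N_t}^k-\be_{N_t}^{k-1}\|\le|\alpha|(1+\rho(\theta))\|\be_{N_t}^{k-1}\|,
\]
and the second estimate follows from \eqref{eq:main}.
\end{proof}

Since $\rho(-\gamma)=\gamma/(1+\gamma)\le1/2$ for $\gamma\le1$, we obtain the following special case.

\begin{corollary}\label{cor:skew}
Assume \textup{(H1)} and \textup{(H2)} with $\gamma\le1$, for instance $\lambda_{\max}\le0\le M$. For $\alpha=-1$,
\[
\|\be_{N_t}^k\|\le\tfrac12\|\be_{N_t}^{k-1}\|,\qquad
\max_{0\le n\le N_t}\|\be_n^k\|\le3\cdot2^{-k}\|\be_{N_t}^0\|.
\]
\end{corollary}

\begin{remark}\label{rem:classical}
Theorems~\ref{thm:avg} and \ref{thm:main} also hold for the following two iterations of \cite{GW}. Only the admissibility of $G$ needs a new argument.

For backward Euler, suppose that $S=(1+\Delta tM)I-\Delta t\Lh$ is positive definite. Then each step is uniquely solvable by strong monotonicity, and $G$ is a product of $N_t$ matrices $(S+V_n)^{-1}$ with diagonal $V_n\ge0$. The Lie product formula gives $0\le e^{-t(S+V_n)}\le e^{-tS}$. Integrating against $(\pi t)^{-1/2}\,dt$ over $(0,\infty)$, we get $0\le(S+V_n)^{-1/2}\le S^{-1/2}$. We may therefore cut the product in the middle and take $P=S^{-N_t/2}$, so that $\gamma=(1+\Delta t(M-\lambda_{\max}))^{-N_t}$.

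For the time-continuous system $\bu'=\Lh\bu+\cN(\bu)$ with autonomous, locally Lipschitz $\cN$, the difference of two solutions satisfies $\be'=(\Lh-MI-V(t))\be$ with bounded diagonal $V(t)\ge0$. By the comparison principle, the propagators over $[0,T/2]$ and $[T/2,T]$ lie between $0$ and $P=e^{T(\Lh-MI)/2}$. Here $\gamma=e^{(\lambda_{\max}-M)T}$.
\end{remark}

\begin{remark}\label{rem:inner}
Our theorems concern the outer iteration. For completeness, we record one way to solve \eqref{eq:iter} at $\alpha=-1$ with unitary transforms only. Let $N_t\ge2$ and $\lambda_{\max}\le0$, and let the difference quotients of the $\nu_i$ lie in $[-\ell,0]$. Write \eqref{eq:iter} as $\mathcal{Q}_\alpha\mathcal{U}=\Delta t\,\cN(\mathcal{U})+\mathbf{b}$, and use the simplified Newton iteration
\[
(\mathcal{Q}_\alpha+\sigma I)\,\mathcal{U}_{m+1}=\sigma\mathcal{U}_m+\Delta t\,\cN(\mathcal{U}_m)+\mathbf{b},\qquad\sigma=\ell\Delta t/2.
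\]
Each step is one linear Exp-ParaDiag solve, and the right-hand side is $\sigma$-Lipschitz. The matrix $\mathcal{Q}_\alpha$ is normal, with eigenvalues $1-re^{\mathrm{i}\varphi}$, where $0<r\le1$ and $\varphi$ is an odd multiple of $\pi/N_t$. These have nonnegative real part and modulus at least $\sin(\pi/N_t)\ge2/N_t$. Hence the inner iteration converges globally with factor at most $\ell T/\sqrt{\ell^2T^2+16}$. Unlike the outer factor, this bound depends on $\ell T$.
\end{remark}

\subsection{Relaxation of the head--tail condition}
Averagedness also improves \eqref{eq:old} for small $|\theta|$ of either sign. In \eqref{eq:iter}, replace $\bu_{N_t}^{k-1}$ by a vector $\bw^{k-1}$ that is updated by
\begin{equation}\label{eq:relax}
\bw^k=\bw^{k-1}+\omega(\bu_{N_t}^k-\bw^{k-1}),\qquad
\omega=\frac{(1-\theta)(3+\theta)}{3-\theta}.
\end{equation}

\begin{proposition}\label{prop:relax}
Assume \textup{(H1)}, \textup{(H2)} and $-2\le\theta<1$. Then
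\[
\|\bw^k-\bu_{N_t}\|\le\frac{2|\theta|}{3-\theta}\,\|\bw^{k-1}-\bu_{N_t}\|,
\]
and this factor is less than one.
\end{proposition}
\begin{proof}
Put $p=1-\theta/3$ and $q=2|\theta|/3$. Then $q<p$ and $\omega=p-q^2/p$. Let $\mathbf{d}^k=\bw^k-\bu_{N_t}$ and $\bx=-\be_0^k/\alpha=\mathbf{d}^{k-1}-\be_{N_t}^k$. With $G$ as in the proof of Theorem~\ref{thm:main}, the first inequality in \eqref{eq:ends} gives
\[
\mathbf{d}^{k-1}=\bx-\alpha G\bx=p\bx+\mathbf{r},\qquad\|\mathbf{r}\|\le q\|\bx\|.
\]
By \eqref{eq:relax}, $\mathbf{d}^k=\mathbf{d}^{k-1}-\omega\bx=(q^2/p)\bx+\mathbf{r}$. Therefore
\[
q^2\|\mathbf{d}^{k-1}\|^2-p^2\|\mathbf{d}^k\|^2=(p^2-q^2)\bigl(q^2\|\bx\|^2-\|\mathbf{r}\|^2\bigr)\ge0,
\]
which is the claim, since $q/p=2|\theta|/(3-\theta)$.
\end{proof}

\section{Convergence for the $\mathcal{O}((\Delta t)^2)$ Scheme}\label{sec:second}
We now add the reaction term to the higher-order schemes of \cite{GC}. In this section and the next, (H2) is strengthened as follows.
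\begin{itemize}
\item[(H3)] The reaction is pointwise, and all difference quotients of the $\nu_i$ lie in $[-\ell,0]$.
\end{itemize}
Accordingly, we take $M=0$ and $\gamma=e^{\lambda_{\max}T}$.

\subsection{Formulation for multistep schemes}
Define the BDF$s$ coefficients by $\delta(\zeta)=\sum_{j=0}^s\delta_j\zeta^j=\sum_{j=1}^s(1-\zeta)^j/j$. We label the starting values $\bu_0,\dots,\bu_{1-s}$, so that $N_t\ge s$ counts the BDF steps. The scheme is $\sum_j\delta_jA^j\bu_{n-j}=\Delta t\,\cN(\bu_n)$, and the iteration is
\begin{equation}\label{eq:iters}
\begin{cases}
\sum_{j=0}^s\delta_jA^j\bu_{n-j}^k=\Delta t\,\cN(\bu_n^k),&n=1,\dots,N_t,\\[2pt]
\bu_{-j}^k=\bu_{-j}+\alpha(\bu_{N_t-j}^k-\bu_{N_t-j}^{k-1}),&j=0,\dots,s-1.
\end{cases}
\end{equation}
Its linear part $\sum_j\delta_j(C_\alpha\otimes A)^j$ is $\delta_0$ times the preconditioner of \cite{GC}.

Introduce the state $\bX_n=(\bu_n,A\bu_{n-1},\dots,A^{s-1}\bu_{n-s+1})$. The function $\xi\mapsto\delta_0\xi-\Delta t\,\nu_i(\xi)$ has difference quotients $\delta_0+z$ with $0\le z\le\ell\Delta t$, so the map $\Phi_s:\bX_0\mapsto\bX_{N_t}$ is well defined. Since $A$ is invertible, \eqref{eq:iters} is equivalent to
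\begin{equation}\label{eq:state}
(I-\alpha\Phi_s)(\bX_0^k)=\bX_0-\alpha\bX_{N_t}^{k-1}.
\end{equation}
One step acts on the difference of two states in two stages. It first applies $I_s\otimes A$. It then multiplies the $s$ values at node $i$ by $K(z_{n,i})$, where $0\le z_{n,i}\le\ell\Delta t$. Here $K(z)$ is the companion matrix with first row $-(\delta_1,\dots,\delta_s)/(\delta_0+z)$ and ones on the subdiagonal.

For an invertible $W\in\R^{s\times s}$, we use the coordinates $(W\otimes I)\bX$ and put
\[
H(z)=WK(z)W^{-1},\qquad \bE_n^k=(W\otimes I)(\bX_n^k-\bX_n).
\]
In these coordinates, differences are propagated from $n=0$ to $n=N_t$ by
\begin{equation}\label{eq:Gs}
G=\mathcal{H}_{N_t}(I_s\otimes A)\cdots\mathcal{H}_1(I_s\otimes A),
\end{equation}
where $\mathcal{H}_n$ acts at node $i$ by $H(z_{n,i})$.

\subsection{The contraction estimate}
For $s=2$, we choose
\[
W=\begin{bmatrix}1&0\\2&-1\end{bmatrix},\qquad\text{so that}\qquad
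\|\bE_n^k\|^2=\|\be_n^k\|^2+\|2\be_n^k-A\be_{n-1}^k\|^2.
\]
This is the integrating factor form of Dahlquist's norm for BDF2 \cite[Section~V.6]{HW}. Rewriting BDF2 with nonnegative coefficients by such a change of variables is a known device \cite{HRS}. What we need in addition is that the dominating matrix is symmetric.

\begin{theorem}\label{thm:bdf2}
Let $s=2$. Assume \textup{(H1)}, \textup{(H3)}, $\ell\Delta t\le1/2$ and $-2\le\theta<1$, and let $N_t$ be even. Then \eqref{eq:iters} is uniquely solvable, and
\[
\|\bE_{N_t}^k\|\le\rho(\theta)\,\|\bE_{N_t}^{k-1}\|.
\]
\end{theorem}
\begin{proof}
We have $(\delta_0,\delta_1,\delta_2)=(\frac32,-2,\frac12)$. For $0\le z\le\frac12$, the number $b=(\frac32+z)^{-1}$ lies in $[\frac12,\frac23]$. Since $W^{-1}=W$,
\begin{equation}\label{eq:H2}
H(z)=W\begin{bmatrix}2b&-b/2\\1&0\end{bmatrix}W
=\begin{bmatrix}b&b/2\\2b-1&b\end{bmatrix},\qquad
H(0)=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix}.
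\end{equation}
Thus $0\le H(z)\le H(0)$, and $H(0)$ is symmetric with norm one. The first $N_t/2$ steps of \eqref{eq:Gs}, and likewise the last $N_t/2$ steps, have a product between $0$ and $P=(H(0)\otimes A)^{N_t/2}$. As $\|P\|^2=\gamma$, the matrix $G$ is $\gamma$-admissible.

As in Theorem~\ref{thm:main}, inequality \eqref{eq:res2} shows that \eqref{eq:state} is uniquely solvable. The errors satisfy $\bE_{N_t}^k=G\bE_0^k$ and $\bE_0^k-\alpha G\bE_0^k=-\alpha\bE_{N_t}^{k-1}$, so \eqref{eq:res1} gives the estimate.
\end{proof}

\begin{remark}
If $N_t=2m+1$, cut the middle factor $A$ into $B\cdot B$. The two parts are bounded by $H(0)^m\otimes B^{N_t}$ and $H(0)^{m+1}\otimes B^{N_t}$. The entrywise maximum of $H(0)^m$ and $H(0)^{m+1}$ has diagonal entries $\frac12(1+3^{-m})$ and off-diagonal entries $\frac12(1-3^{-m-1})$. Hence Theorem~\ref{thm:bdf2} holds with $\gamma$ replaced by $(1+3^{-m-1})^2\gamma$ in the definition of $\theta$.
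\end{remark}

\section{Convergence for the $\mathcal{O}((\Delta t)^s)$ Schemes with $3\le s\le6$}\label{sec:high}
At these orders we separate the principal mode from the parasitic ones. We use the classical strong stability of BDF$s$ for $s\le6$: the only zero of $\delta$ in the closed unit disk is the simple zero $\zeta=1$ \cite[Section~III.3]{HNW}. Thus $K(0)$ has the simple eigenvalue $1$, and its other eigenvalues have modulus less than one. We fix a real matrix $W$, depending only on $s$, such that
\[
H(z)=\begin{bmatrix}\mu(z)&\mathbf{b}(z)^\top\\ \mathbf{c}(z)&J(z)\end{bmatrix},\qquad
\mu(0)=1,\quad\mathbf{b}(0)=\mathbf{c}(0)=\mathbf{0},\quad\|J(0)\|<1.
\]
The eigenvalue $\lambda(z)$ of $K(z)$ near $1$ satisfies $\delta(1/\lambda)+z=0$. Since $\delta'(1)=-1$, first-order perturbation theory gives $\mu'(0)=\lambda'(0)=-1$. Hence there are $\varepsilon_0>0$, $\kappa\in(0,1)$ and $C_0\ge1$ such that, for $0\le z\le\varepsilon_0$,
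\begin{equation}\label{eq:blocks}
0\le\mu(z)\le1-\frac z2,\qquad\|J(z)\|\le\kappa,\qquad
\|\mathbf{b}(z)\|,\ \|\mathbf{c}(z)\|\le C_0z.
\end{equation}
We decrease $\varepsilon_0$ so that $2C_0^2\varepsilon_0\le1-\kappa$, and put $\bar H(z)=\diag(\mu(z),J(z))$. The next lemma shows that the coupling between the two blocks does not accumulate over time.

\begin{lemma}\label{lem:decouple}
There is a constant $C_*$, depending only on $s$, such that for every $m\ge1$ and all $z_1,\dots,z_m\in[0,\varepsilon]$ with $\varepsilon\le\varepsilon_0$,
\[
\|H(z_m)\cdots H(z_1)-\bar H(z_m)\cdots\bar H(z_1)\|\le C_*\varepsilon.
\]
\end{lemma}
\begin{proof}
Let $(p_n,\bq_n)$ and $(\bar p_n,\bar\bq_n)$ be generated by $H(z_n)$ and $\bar H(z_n)$ from the same unit vector. By \eqref{eq:blocks},
\[
|p_n|\le\Bigl(1-\frac{z_n}2\Bigr)|p_{n-1}|+C_0z_n\|\bq_{n-1}\|,\qquad
\|\bq_n\|\le\kappa\|\bq_{n-1}\|+C_0\varepsilon|p_{n-1}|.
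\]
Induction gives $|p_n|\le2C_0$ and $\|\bq_n\|\le1$ for all $n$. It follows that $\|\bq_n-\bar\bq_n\|\le\kappa\|\bq_{n-1}-\bar\bq_{n-1}\|+2C_0^2\varepsilon$. With $C_1=2C_0^2/(1-\kappa)$, we obtain
\[
\|\bq_n-\bar\bq_n\|\le C_1\varepsilon,\qquad\|\bq_n\|\le\kappa^n+C_1\varepsilon.
\]
Discrete variation of constants then yields
\[
|p_m-\bar p_m|\le C_0\sum_{n=1}^mz_n(\kappa^{n-1}+C_1\varepsilon)\prod_{j=n+1}^m\Bigl(1-\frac{z_j}2\Bigr)
\le\frac{C_0\varepsilon}{1-\kappa}+2C_0C_1\varepsilon.
\]
In the last step we used that the sum $\sum_n\frac{z_n}2\prod_{j>n}(1-\frac{z_j}2)$ telescopes and is at most one.
\end{proof}

\begin{theorem}\label{thm:high}
For $3\le s\le6$, there are positive constants $\varepsilon_s$, $C_s$, $n_s$, depending only on $s$, with the following property. Assume \textup{(H1)}, \textup{(H3)}, $\ell\Delta t\le\varepsilon_s$, $N_t\ge n_s$ and $-2\le\theta\le1/2$. Then \eqref{eq:iters} is uniquely solvable, and
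\[
\|\bE_{N_t}^k\|\le\bigl(\rho(\theta)+C_s|\theta|\,\ell\Delta t\bigr)\|\bE_{N_t}^{k-1}\|.
\]
\end{theorem}
\begin{proof}
Take $\varepsilon_s=\min\{\varepsilon_0,1/(8C_*)\}$, choose $n_s\ge s$ with $\kappa^{n_s}\le1/4$, and put $\varepsilon=\ell\Delta t$. The $s\times s$ block of \eqref{eq:Gs} that maps node $j$ to node $i$ is
\begin{equation}\label{eq:paths}
\sum_{j=i_0,\,i_1,\dots,\,i_{N_t}=i}\Bigl(\prod_{n=1}^{N_t}A_{i_ni_{n-1}}\Bigr)H(z_{N_t,i_{N_t}})\cdots H(z_{1,i_1}).
\end{equation}
The weights are nonnegative and sum to $(A^{N_t})_{ij}$. Define $\bar G$ in the same way with $\bar H$ in place of $H$. By Lemma~\ref{lem:decouple}, the $(i,j)$ block of $G-\bar G$ has norm at most $C_*\varepsilon(A^{N_t})_{ij}$. The norm of a block matrix is at most that of the matrix of its block norms, and $\|A^{N_t}\|=\gamma$. Therefore
\[
\|\alpha(G-\bar G)\|\le\eta:=C_*|\theta|\varepsilon\le\tfrac14.
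\]

The matrix $\bar G$ is an orthogonal direct sum $G'\oplus G''$. The principal part $G'$ has the form \eqref{eq:product} with $d=1$ and $D_n=\diag_i(\mu(z_{n,i}))$, so it is $\gamma$-admissible and satisfies \eqref{eq:disks}. For the parasitic part, the path expansion gives $\|G''\|\le\kappa^{N_t}\gamma\le\gamma/4$. If $\|\by\|\le\|\bx\|/4$ and $1\le\tau\le2$, then $\|\bx+\tau\by\|\ge2\|\by\|$. Hence $G''$ satisfies \eqref{eq:disks} as well. Adding the squared inequalities shows that $\bar G$ satisfies \eqref{eq:disks}, and Lemma~\ref{lem:res} applies to $\bar G$.

From \eqref{eq:res2} we obtain $\langle\bx-\alpha G\bx,\bx\rangle\ge(\frac12-\eta)\|\bx\|^2\ge\frac14\|\bx\|^2$. This gives unique solvability as before, and also $\|\bx\|\le4\|\bx-\alpha G\bx\|$. Since $\rho(\theta)\le1$, inequality \eqref{eq:res1} yields
\begin{align*}
\|\alpha G\bx\|&\le\rho(\theta)\|\bx-\alpha\bar G\bx\|+\eta\|\bx\|\\
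&\le\rho(\theta)\|\bx-\alpha G\bx\|+2\eta\|\bx\|
\le(\rho(\theta)+8\eta)\|\bx-\alpha G\bx\|.
\end{align*}
Taking $\bx=\bE_0^k$ proves the theorem with $C_s=8C_*$.
\end{proof}

\begin{remark}
For $\lambda_{\max}\le0$ and $\alpha=-1$, the factor in Theorem~\ref{thm:high} is at most $\frac12+C_s\ell\Delta t$. It contains no Gronwall factor $e^{\ell T}$, and the step restriction does not involve the spatial mesh. The integrating factor is what makes the expansion \eqref{eq:paths} with nonnegative weights available.
\end{remark}

\section{Sharpness and Illustrative Examples}\label{sec:sharp}
\subsection{Sharpness for the first-order scheme}
The two branches of $\rho$ have different extremal problems. The branch $|\theta|/(1-\theta)$ is attained by a linear equation. The branch $|\theta|/2$ is approached by a reaction that removes the error from one half of the domain in the first step and from the other half in the last step. One smooth function of $u$ alone can produce this behavior.

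\begin{theorem}\label{thm:sharp}
Let $\Lh$ satisfy \textup{(H1)} and let $M\in\R$.
\begin{itemize}
\item[(a)] Let $1+\Delta tM>0$ and $\cN(\bu)=-M\bu$, and let $\be_{N_t}^0$ be an eigenvector for $\lambda_{\max}$. If $\theta\ne1$, then \eqref{eq:iter} has a solution with $\|\be_{N_t}^k\|=|\theta/(1-\theta)|^k\|\be_{N_t}^0\|$ for all $k$. If $\theta=1$, it has no solution.
\item[(b)] Suppose also that $N_x$ is even and that $\Lh$ is irreducible and invariant under the reversal $i\mapsto N_x+1-i$. Let $\theta<0$ and $r<|\theta|/2$. Then there are $T$, $N_t$, $\bu_0$, an initial guess, and one smooth function $\nu$ satisfying \textup{(H2)}, used at all nodes and times, such that for $\alpha=\theta/\gamma$ the first iteration has a solution with $\|\be_{N_t}^1\|>r\|\be_{N_t}^0\|$.
\end{itemize}
Consequently, $\rho(\theta)$ cannot be lowered in \eqref{eq:main} for any $\theta\in[-2,1)$, and an estimate of this form with a factor below one holds for the whole class if and only if $-2<\theta<1/2$. The constant $2/3$ in Theorem~\ref{thm:avg} cannot be lowered either.
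\end{theorem}

The hypotheses of (b) hold for $a\Delta_h-cI$ on a uniform one-dimensional grid with an even number of nodes. With periodic boundary conditions and $c=M=0$, one has $\gamma=1$ and $\alpha=\theta$.

\begin{proof}
Put $d=(1+\Delta tM)^{-1}$. In (a), the map $\Phi=(dA)^{N_t}$ is linear and symmetric, and it multiplies the given eigenvector by $\gamma$. The component of the error equation along this vector is $(1-\theta)e_{N_t}^k=-\theta e_{N_t}^{k-1}$, which proves (a). We prove (b) in two steps.

\emph{Step 1: choice of the linearization.} By the Perron--Frobenius theorem, $\lambda_{\max}$ is simple and has a positive unit eigenvector $\boldsymbol\phi$, which is invariant under reversal. Let $\Pi_1,\Pi_2$ be the coordinate projections onto the two halves of the grid. Then $\|\Pi_1\boldsymbol\phi\|^2=\|\Pi_2\boldsymbol\phi\|^2=1/2$. For $0<\beta<1$ and $N_t\ge2$, put
\[
D_1=\Pi_1+\beta\Pi_2,\qquad D_{N_t}=\beta\Pi_1+\Pi_2,\qquad D_n=I\quad(1<n<N_t).
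\]
Let $G$ be the matrix \eqref{eq:product}, and put $\hat A=e^{-\lambda_{\max}\Delta t}A$. As $\beta\to0$, $\Delta t\to0$ and $T\to\infty$,
\[
\hat G:=\gamma^{-1}G=D_{N_t}\hat A^{N_t-1}D_1\hat A\;\longrightarrow\;Z:=\Pi_2\boldsymbol\phi\boldsymbol\phi^\top\Pi_1.
\]
We have $Z^2=0$ and $\|Z\|=1/2$, so $\theta Z(I-\theta Z)^{-1}=\theta Z$ has norm $|\theta|/2$. We fix $\beta$, $\Delta t$ and $T$ such that $d>0$, the matrix $I-\theta\hat G$ is invertible, and
\begin{equation}\label{eq:lower}
\|\theta\hat G(I-\theta\hat G)^{-1}\|>r.
\end{equation}

\emph{Step 2: realization by one function $\nu$.} The linear functionals
\[
\bu_0\mapsto\xi^*_{n,i}:=d^{n-1}(A^n\bu_0)_i,\qquad 1\le n\le N_t,\quad 1\le i\le N_x,
\]
are pairwise distinct. Indeed, if those with indices $(n,i)$ and $(m,j)$ agree and $n\ge m$, then row $i$ of $(dA)^{n-m}$ is the $j$-th coordinate vector. All entries of $A$ are positive by irreducibility, so $n=m$ and $i=j$. We can therefore choose $\bu_0$ such that the numbers $\xi^*_{n,i}$ are distinct. Take a closed cube $Q$ centered at $\xi^*$ and a number $g>0$ such that the coordinates of each $\xi\in Q$ are at least $g$ apart.

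Let $\psi$ be smooth, with $\psi(0)=0$, $\psi'(0)=1$, $0\le\psi'\le1$, and $\psi'=0$ outside $(-1,1)$. For $\xi\in Q$ and $0<\varepsilon<g/2$, define
\[
R_\xi(v)=d\Bigl(v-\varepsilon\sum_{n,i}\bigl(1-(D_n)_{ii}\bigr)\,\psi\Bigl(\frac{v-\xi_{n,i}}{\varepsilon}\Bigr)\Bigr).
\]
Then $\beta d\le R_\xi'\le d$ and $R_\xi'(\xi_{n,i})=d(D_n)_{ii}$. Also $R_\xi(v)=dv+\mathcal{O}(\varepsilon)$, uniformly in $v$ and $\xi$. Generate $\bu_n=R_\xi(A\bu_{n-1})$, with $R_\xi$ applied componentwise. The map $\xi\mapsto((A\bu_{n-1})_i)_{n,i}$ is continuous, and its values lie within $\mathcal{O}(\varepsilon)$ of $\xi^*$. For small $\varepsilon$ it maps $Q$ into $Q$, so it has a fixed point $\xi$ by Brouwer's theorem.

For this $\xi$, put $\nu(v)=(v-R_\xi^{-1}(v))/\Delta t$. This function is smooth, and $\nu'\le(1-1/d)/\Delta t=-M$. The sequence $\bu_n$ solves \eqref{eq:scheme}, and the chain rule gives $\Phi'(\bu_0)=G$. By the inverse function theorem, for small $\be_{N_t}^0$ the first iteration has a solution with
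\[
\be_{N_t}^1=-\theta\hat G(I-\theta\hat G)^{-1}\be_{N_t}^0+o(\|\be_{N_t}^0\|).
\]
Together with \eqref{eq:lower}, this proves (b).

The assertions about $\rho$ follow from (a), (b) and Theorem~\ref{thm:main}. Finally, suppose that $\gamma^{-1}\Phi$ is $\vartheta$-averaged for every problem in the class. By Step 2, so are the matrices $\hat G$, and hence so is their limit $Z$. For $\bx=2\Pi_1\boldsymbol\phi-\Pi_2\boldsymbol\phi$ we have $Z\bx=\Pi_2\boldsymbol\phi$. The inequality $\|Z\bx-(1-\vartheta)\bx\|\le\vartheta\|\bx\|$ then reads $4(1-\vartheta)^2+(2-\vartheta)^2\le5\vartheta^2$, that is, $\vartheta\ge2/3$.
\end{proof}

\subsection{The role of the hypotheses}
The following examples are linear and can be evaluated in closed form. In each of them, an eigenvalue $\zeta$ of the time-$T$ propagator gives the eigenvalue $-\alpha\zeta/(1-\alpha\zeta)$ of the iteration.

\begin{example}[Systems]
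Let $N_x=2$, $\Lh=0$ and $\cN(u_1,u_2)=\frac{\pi}{T}(-u_2,u_1)$. This term is one-sided Lipschitz with $M=0$, so $\gamma=1$, but it is not pointwise. As $N_t\to\infty$, we have $\Phi\to-I$, and for $-1<\alpha<0$ the factor tends to $|\alpha|/(1-|\alpha|)$. Thus a one-sided Lipschitz condition alone does not allow any improvement of \eqref{eq:old}.
\end{example}

\begin{example}[Advection]
Let $\cN=0$ and $T=1/2$, and let $\Lh$ be the periodic upwind discretization of $-\partial_x$ on the unit interval. Its off-diagonal entries are nonnegative and $\|\Phi\|=1$, but it is not symmetric. The eigenvalue $\exp\bigl(\frac{N_x}{2}(e^{-2\pi\mathrm{i}/N_x}-1)\bigr)$ of $\Phi$ tends to $-1$ as $N_x\to\infty$, and \eqref{eq:old} is again approached.
\end{example}

\begin{example}[BDF2 without a step restriction]
Let $s=2$, $N_x=1$ and $\Lh=0$. Let the reaction vanish except at the middle step, where it equals $-\ell u$. By \eqref{eq:H2}, the powers of $H(0)$ tend to the projection $\Pi$ with all entries $1/2$. As $N_t\to\infty$ and $\ell\Delta t\to\infty$,
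\[
G\;\longrightarrow\;\Pi\begin{bmatrix}0&0\\-1&0\end{bmatrix}\Pi=-\tfrac12\Pi.
\]
For $\alpha=-1$, an eigenvalue of the iteration tends to $-1$. Hence some bound on $\ell\Delta t$ is needed in Theorem~\ref{thm:bdf2}. We do not claim that $1/2$ is the largest possible one.
\end{example}

\begin{example}[Very negative $\alpha$]\label{ex:div}
Consider the first-order scheme with the periodic second difference matrix on six nodes of unit spacing, $M=0$, $N_t=3$ and $e^{3\Delta t}=4$. Then $\gamma=1$. At step $n$, let the reaction be $-\ell u$ at all nodes except $n$ and $n+3$ (modulo $6$), where it vanishes. As $\ell\to\infty$, the matrix $D_n$ tends to the projection onto these two nodes. Let $\mathbf{f}_n$ be $1$ at node $n$, $-1$ at node $n+3$, and zero elsewhere. A Fourier expansion gives, in the limit,
\[
D_nA\mathbf{f}_{n-1}=\tfrac13\bigl(e^{-\Delta t}-e^{-4\Delta t}\bigr)\mathbf{f}_n=4^{-4/3}\,\mathbf{f}_n.
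\]
Since $\mathbf{f}_3=-\mathbf{f}_0$, the limiting propagator has the eigenvalue $-1/256$. For each $\alpha<-128$, the iteration therefore fails to converge for large $\ell$. In contrast with the linear autonomous case, convergence cannot be guaranteed for all negative $\alpha$.
\end{example}

\section{Conclusion}
Under (H1) and (H2), we have determined the worst-case one-iteration factor of the first-order nonlinear Exp-ParaDiag method for $-2\le\theta<1$, and the exact range $-2<\theta<1/2$ of uniform contraction. For $\gamma\le1$, the unitary choice $\alpha=-1$ has factor at most $1/2$, as it does for the heat equation. These results follow from one inequality for the time-$T$ map, which also shows that $\gamma^{-1}\Phi$ is $2/3$-averaged. Under (H3) and the stated conditions on $\ell\Delta t$ and $N_t$, the factor carries over to the second-order scheme, and to orders three to six up to $\mathcal{O}(\ell\Delta t)$.

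For $\theta<-1$, our sharpness statement concerns a single iteration, and the asymptotic rate may be better. In particular, the loss of uniform contraction at $\theta=-2$ does not by itself imply divergence. The point at which guaranteed convergence ends lies between $-128$ and $-2$, by Example~\ref{ex:div} and Theorem~\ref{thm:main}. Its exact value remains open.

\end{document}
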